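# SHARP CONDITIONS FOR THE ACCURACY OF CHOLESKY FACTORIZATION ON SYMMETRIC QUASIDEFINITE SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symmetric quasidefinite system $Kd=r$ may be solved by an $LDL^T$ factorization in any ordering. Gill, Saunders, and Shinnerl bounded the resulting error in terms of an effective condition number $\phi(K)$, assuming that the computed factors are not much larger than the exact ones. Without that assumption, it is shown here that all accuracy can be lost even when $\mathbf u\phi(K)$ is of order $\sqrt{\mathbf u}$, where $\mathbf u$ is the unit round-off.

For the outer-product form of the factorization, the assumption is replaced by a bound on $\mathbf u\beta(K)$, where $\beta(K)$ is a ratio of principal minors. In a diagonally weighted norm, $\phi(K)$ is replaced by a number $\psi(K)\le\phi(K)$ that can be arbitrarily smaller. In the standard model of rounding and for the worst ordering, both $\beta$ and $\psi$ are optimal *for every individual matrix*, up to factors polynomial in the dimension. A small adjustment of the pivots gives the same error bound with no condition on $\beta(K)$, provided $p^3\mathbf u\le 0.01$, where $p$ bounds the number of entries in a row or column of $L$.

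**Key words.** symmetric quasidefinite (sqd) systems, rounding errors, breakdown, condition number, principal minors, barrier methods

**AMS subject classifications.** 65F05, 65F35, 65G50, 90C51

## 1. Introduction.

A matrix $K$ of order $N$ is *symmetric quasidefinite* (sqd) if, after a symmetric permutation,

$$K=\begin{pmatrix}H&A^T\\A&-G\end{pmatrix}\tag{1.1}$$

with $H$ and $G$ symmetric positive definite. (Either block may be empty.) By a theorem of Vanderbei [Van95], every ordering of $K$ has a Cholesky factorization $PKP^T=LDL^T$, with $L$ unit lower triangular and $D$ diagonal. The ordering can therefore be chosen for sparsity alone. Our subject is the accuracy of the computed solution $\hat d$ of $Kd=r$.

The main theorem of Gill, Saunders, and Shinnerl [GSS96, Theorem 5.1] bounds the relative error in $\hat d$ by a multiple of $N^2\mathbf u\,\phi(K)$, where

$$\phi(K)=(1+\omega(K))\,\kappa_2(K),\qquad \omega(K)=\frac{\max\{\|A^TG^{-1}A\|,\|AH^{-1}A^T\|\}}{\|K\|}.\tag{1.2}$$

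The theorem assumes that the computed factors exist and are comparable in size to the exact factors. A result of Mathias [Mat92] gives a sufficient condition for the computed factors to be suitably bounded, but it is far from necessary. For example, it excludes

$$K=\begin{pmatrix}1&1\\1&-\epsilon\end{pmatrix},\qquad 0<\epsilon\le\mathbf u,\tag{1.3}$$

however this matrix is scaled, although the factors are computed accurately in both orderings. What can fail for (1.3) is the solve. In §2.3 we give a matrix with the opposite behavior: $\mathbf u\phi(K)$ is tiny, but the computed factors are useless.

Two different quantities are thus involved, and we identify both.

- A *cancellation ratio* $\beta(K)$ decides whether the factorization survives rounding. If $100N^3\mathbf u\beta(K)\le1$, no ordering breaks down and the computed factors obey essentially the same bounds as the exact ones. If $\mathbf u\beta(K)\ge2$, the standard model of rounding permits a zero pivot in some ordering (§4.1).
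- A *scaled condition number* $\psi(K)\le\phi(K)$ then bounds the error in a weighted norm, and an intermediate number $\psi_2(K)$ bounds it in the 2-norm (Theorem 5.1). For every $K$ and every absolute norm, the model permits an error of at least $\mathbf u\psi(K)/N$ in some ordering (Theorem 5.2).

We also show that the condition on $\beta(K)$ disappears if each pivot is moved slightly in the direction of its known sign (§4.2). The only remaining hypothesis then concerns the precision and the sparsity pattern. For positive-definite $K$, both $\beta$ and $\psi$ reduce, up to factors of $N$, to the scaled condition number in Demmel's analysis of the usual Cholesky factorization [Dem89], which is the model for our two-sided results.

**1.1. Notation.** Norms are 2-norms unless stated otherwise. The symbols $|\cdot|$ and $\le$ act componentwise, and $X\preceq Y$ means that $Y-X$ is positive semidefinite. When an ordering is fixed, we absorb it into $K$. We use the following symbols.

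- $s_i=\operatorname{sign}K_{ii}$ is the *sign* of the index $i$, and $J=\operatorname{diag}(s_i)$.
- $T=T(K)=(JK+KJ)/2$. A symmetric matrix is sqd with signs $J$ exactly when this matrix is positive definite.
- $W=W(K)=KT^{-1}K$. In the ordering (1.1),
$$T=\operatorname{diag}(H,G),\qquad W=\operatorname{diag}(H+A^TG^{-1}A,\;G+AH^{-1}A^T).$$
In particular, $T\preceq W$ and $\|W\|\le(1+\omega(K))\|K\|$.
- $w_i=W_{ii}^{1/2}$ and $V=\operatorname{diag}(w_i)$.
- $K_R$ is the principal submatrix on an index set $R$, and $K/R$ is its Schur complement. We abbreviate $R\cup\{i\}$ and $R\setminus\{i\}$ to $R+i$ and $R-i$. An empty determinant equals 1.
- $p$ is the largest number of entries in a row or column of the symbolic pattern of $L$, including the diagonal. If column $k$ has $q_k$ entries below the diagonal, then $\nu=\sum_kq_k^2$. Thus $p\le N$ and $\nu\le N^3/3$.

In the *standard model*, each arithmetic operation returns its exact result times $1+\xi$, where $|\xi|\le\mathbf u<1$. The data are arbitrary real numbers, there is no underflow or overflow, and any choice of the $\xi$'s is called *admissible*. We write $\langle k\rangle$ for a product of at most $k$ factors $(1+\xi)^{\pm1}$. If $k\mathbf u<1$, then $|\langle k\rangle-1|\le\epsilon_k\equiv k\mathbf u/(1-k\mathbf u)$ [Hig02, Lemma 3.1].

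## 2. Connection with earlier analyses.

The matrix $KJ$ has positive-definite symmetric part $T$. This observation from [GSS96] allows the bounds of Golub and Van Loan [GV79] to be applied to the exact factors of $K$. Further properties of sqd matrices in exact arithmetic are collected in [GIK00].

**2.1. Known results on the computed factors.** The next two theorems are quoted for comparison only.

THEOREM 2.1 (see [GSS96, Assumption 5.1 and Theorem 5.1]). *Suppose that the computed factors of an sqd matrix satisfy*

$$\big\||\hat L||\hat D||\hat L^T|\big\|_F\le\gamma\,\big\||L||D||L^T|\big\|_F\tag{2.1}$$

*with $\gamma$ of moderate size. Then, to first order in $\mathbf u$, $\|d-\hat d\|/\|d\|\le\mathbf u\gamma Nc_N\phi(K)$, where $c_N$ is linear in $N$.*

THEOREM 2.2 (see [Mat92] and [Hig02, §10.4]). *Let $\chi(K)=\|W\|\,\|T^{-1}\|$. If $24N^{3/2}\mathbf u\chi(K)\le1$, then Gaussian elimination without interchanges succeeds on $KJ$, and*

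$$\big\||\hat L||\hat U|\big\|_F\le\big(1+30N^{3/2}\mathbf u\chi(K)\big)N\|W\|.$$

**2.2. The floating-point recurrences.** We analyze the outer-product form, in which updates are subtracted one at a time. Starting with $S=K$, step $k$ computes

$$\hat D_k=S_{kk},\qquad \hat l_{ik}=\mathrm{fl}(S_{ik}/\hat D_k),\qquad S_{ij}\leftarrow\mathrm{fl}\big(S_{ij}-\mathrm{fl}(\hat l_{ik}S_{jk})\big)\quad(i\ge j>k).\tag{2.2}$$

The upper triangle of $S$ is defined by symmetry, and indices outside the pattern of column $k$ are skipped. The vector $\hat d$ is obtained by forward substitution, division by the pivots, and back substitution.

Let $f_k$ be column $k$ of $\hat L|\hat D|^{1/2}$, with entries $f_{ik}$, and put

$$M=|\hat L||\hat D||\hat L^T|=\sum_k|f_k||f_k|^T,\qquad\lambda_i=M_{ii},\qquad\Lambda=\operatorname{diag}(\lambda_i).$$

Each $f_k$ has at most $p$ nonzeros, and each index lies in the support of at most $p$ of the $f_k$. Applying the Cauchy–Schwarz inequality to the terms of $x^TMx$ therefore gives

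$$M\preceq p\Lambda,\qquad\|M\|\le p\max_k\|f_k\|^2.\tag{2.3}$$

The following bounds are standard. We include the derivation because it is modified in §4.2.

LEMMA 2.3. *Let $p\mathbf u\le0.01$. If the first $N-1$ computed pivots are nonzero, then $\hat L\hat D\hat L^T=K+E$ with $|E|\le\epsilon_pM$. If the last is also nonzero, then $(\hat L\hat D\hat L^T+E')\hat d=r$ with $|E'|\le\epsilon_{2p}M$, and $|E+E'|\le3.1p\mathbf uM$.*

*Proof.* Entry $(i,j)$, $i\ge j$, receives $m\le p-1$ updates $g_k=\hat l_{ik}\hat D_k\hat l_{jk}\langle2\rangle$. If $S_{ij}$ is its final value, undoing the subtractions gives

$$K_{ij}=\sum_{k<j}g_k\langle m-1\rangle+S_{ij}\langle m\rangle.\tag{2.4}$$

Since $S_{ij}=\hat l_{ij}\hat D_j\langle1\rangle$, the bound on $E$ follows. In the same way, the three stages of the solve are exact for matrices whose entries are those of $\hat L$, $\hat D$, and $\hat L^T$ multiplied by $\langle p-1\rangle$, $\langle1\rangle$, and $\langle p-1\rangle$. This bounds $E'$. Finally, $\epsilon_p+\epsilon_{2p}\le3.1p\mathbf u$. ∎

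**2.3. A counterexample.** One might hope that (2.1) holds whenever $\mathbf u\phi(K)$ is small. Consider binary arithmetic with rounding to nearest, let $\delta$ be the power of 2 with $\mathbf u/32<\delta^2\le\mathbf u/8$, and take

$$K=\begin{pmatrix}\delta&1&0&1&0\\1&-\delta&0&0&1\\0&0&1&\delta&0\\1&0&\delta&-\delta&-1\\0&1&0&-1&\delta\end{pmatrix},\qquad r=\begin{pmatrix}0\\0\\0\\1\\1\end{pmatrix}.\tag{2.5}$$

This matrix is sqd, with $H=\operatorname{diag}(\delta,1,\delta)$ and $G=\delta I$. Since $K^2=\operatorname{diag}(2,2,1,2,2)+\mathcal O(\delta)$, we have

$$\kappa_2(K)=\sqrt2+\mathcal O(\delta),\qquad\phi(K)=2/\delta+\mathcal O(1),\qquad d=\tfrac12(1,1,0,-1,-1)^T+\mathcal O(\delta).$$

Step 1 rounds both $S_{22}$ and $S_{44}$ to $-1/\delta$, and gives $S_{42}=-1/\delta$. Step 2 is exact and gives $S_{44}=0$, $S_{54}=-2$, and $S_{55}=2\delta$. Step 3 gives $S_{44}=-\delta^2$, and step 4 rounds $S_{55}$ to $4/\delta^2$. Hence

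$$\hat L=\begin{pmatrix}1\\1/\delta&1\\0&0&1\\1/\delta&1&\delta&1\\0&-\delta&0&2/\delta^2&1\end{pmatrix},\qquad\hat D=\operatorname{diag}(\delta,\,-1/\delta,\,1,\,-\delta^2,\,4/\delta^2).$$

Forward substitution returns $(0,0,0,1,-2/\delta^2)^T$. The remaining operations are exact and yield $\hat d=\frac12(1,-\delta,0,0,-1)^T$.

RESULT 2.1. *For the system* (2.5), *$\mathbf u\phi(K)=\mathcal O(\sqrt{\mathbf u})$ and every computed pivot has the correct sign, yet $\|d-\hat d\|/\|d\|=1/\sqrt2+\mathcal O(\sqrt{\mathbf u})$.*

In IEEE double precision, $\delta=2^{-28}$ and $\mathbf u\phi(K)\approx6\times10^{-8}$. Thus (2.1) cannot simply be deleted from Theorem 2.1.

## 3. The cancellation ratio.

We first record some facts about Schur complements. The identity $T(K^{-1})=K^{-1}TK^{-1}=W^{-1}$ shows that $K^{-1}$ is sqd with the same signs as $K$. Principal submatrices of sqd matrices are sqd, and $(K/R)^{-1}$ is a principal submatrix of $K^{-1}$. It follows that $K/R$ is sqd with the inherited signs, and that

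$$W(K/R)=W/R\preceq W_{R^c},\tag{3.1}$$

where $R^c$ is the complement of $R$. Also, $e_1e_1^T/T_{11}\preceq T^{-1}$, so that

$$cc^T\preceq W\quad\text{for}\quad c=Ke_1/|K_{11}|^{1/2}.\tag{3.2}$$

By (3.1) and (3.2), every entry in row $i$ of the exact factor $L|D|^{1/2}$ has modulus at most $w_i$. This is a form of the bound in [GV79].

**3.1. Definition and elementary bounds.** For $i\notin R$, let

$$\pi_i(R)=|(K/R)_{ii}|=|\det K_{R+i}|/|\det K_R|$$

be the size of the $i$th diagonal after the indices in $R$ have been eliminated. The *cancellation ratio* of $K$ is

$$\beta(K)=\max\left\{\frac{\pi_i(R)}{\pi_i(Q)}\;:\;R\subseteq Q,\ i\notin Q\right\}.\tag{3.3}$$

It is the largest factor by which a diagonal can shrink from one stage of an elimination to a later stage. Clearly $\beta(K)\ge1$, and $\beta$ is invariant under symmetric permutation and symmetric diagonal scaling. Since a Schur complement of $K/R$ is a Schur complement of $K$,

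$$\beta(K/R)\le\beta(K).\tag{3.4}$$

If $S=K/R$, one more elimination step gives

$$\pi_i(R+j)=\pi_i(R)-s_is_jS_{ij}^2/|S_{jj}|.\tag{3.5}$$

Thus $\pi_i$ grows when an index of opposite sign is eliminated and shrinks otherwise. Its maximum is $\pi_i(O_i)=W_{ii}$, where $O_i=\{j:s_j\ne s_i\}$, and its minimum is $1/(T^{-1})_{ii}$. Using $T^{-1}=K^{-1}WK^{-1}$, we obtain

$$\beta(K)\le\max_iW_{ii}(T^{-1})_{ii}\le\chi(K)\le\|W\|^2\|K^{-1}\|^2\le\phi(K)^2.\tag{3.6}$$

The requirement $R\subseteq Q$ in (3.3) matters. For (1.3) we have $\beta=1$, while the second quantity in (3.6) equals $1+1/\epsilon$ under every diagonal scaling. At the other extreme, (2.5) has

$$\beta(K)\ge\frac{\pi_4(\{1\})}{\pi_4(\{1,2\})}=\frac{(\delta+1/\delta)^2}{2+\delta^2}\sim\frac{\phi(K)^2}{8},$$

so the exponent 2 in (3.6) cannot be reduced.

**3.2. Relative perturbations.** Although $\beta$ is defined through diagonal entries, it controls the sensitivity of every principal minor to every entry.

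LEMMA 3.1. *If $K$ is sqd and $i,j\in U$, then $|K_{ij}|\,|(K_U^{-1})_{ij}|\le\beta(K)$.*

*Proof.* The matrix $X=K_U^{-1}$ is sqd with the inherited signs, and $|X_{ii}|=1/\pi_i(U-i)$. If $s_i=s_j$ (including the case $i=j$), definiteness gives

$$K_{ij}^2X_{ij}^2\le|K_{ii}K_{jj}X_{ii}X_{jj}|=\frac{\pi_i(\emptyset)}{\pi_i(U-i)}\cdot\frac{\pi_j(\emptyset)}{\pi_j(U-j)}\le\beta(K)^2.$$

Suppose that $s_i\ne s_j$, and put $Q=U-i-j$. The diagonals of $K_{\{i,j\}}$ have opposite signs, as do those of $X_{\{i,j\}}$. Together with Jacobi's identity for the minors of an inverse, this gives

$$K_{ij}^2\le|\det K_{\{i,j\}}|=\pi_j(\emptyset)\,\pi_i(\{j\}),\qquad X_{ij}^2\le|\det X_{\{i,j\}}|=\frac{|\det K_Q|}{|\det K_U|}=\frac1{\pi_j(Q)\,\pi_i(Q+j)}.$$

The product is at most $\beta(K)^2$, because $\emptyset\subseteq Q$ and $\{j\}\subseteq Q+j$. ∎

We call $\tilde K$ a *relative perturbation of $K$ of size $\tau$* if $\tilde K_{ij}=K_{ij}e^{\theta_{ij}}$, with $\theta_{ij}=\theta_{ji}$ and $\sum_{i,j}|\theta_{ij}|\le\tau$.

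LEMMA 3.2. *Let $\tilde K$ be a relative perturbation of size $\tau$ of an sqd matrix $K$, and suppose that $1/\beta(K)-4\tau\ge1/b$ for some $b>0$. Then $\tilde K$ is sqd with the same signs, and*

(i) $1/\beta(\tilde K)\ge1/\beta(K)-4\tau$;

(ii) $e^{-b\tau}\le\det\tilde K_U/\det K_U\le e^{b\tau}$ *for every $U$;*

(iii) $W(\tilde K)\preceq e^{b\tau}W(K)$.

*Proof.* Let $K(t)_{ij}=K_{ij}e^{t\theta_{ij}}$ and $\beta(t)=\beta(K(t))$. Consider an interval $[0,t_0)$, $t_0\le1$, on which $K(t)$ is sqd. There, Lemma 3.1 gives

$$\left|\frac d{dt}\log|\det K(t)_U|\right|=\Big|\sum_{i,j\in U}\theta_{ij}K(t)_{ij}\big(K(t)_U^{-1}\big)_{ij}\Big|\le\tau\beta(t).\tag{3.7}$$

The function $\beta(t)$ is the maximum of finitely many smooth functions, each a ratio involving four principal minors. It is therefore locally Lipschitz, with $|\beta'|\le4\tau\beta^2$ almost everywhere. Hence $1/\beta(t)\ge1/\beta(0)-4\tau t\ge1/b$.

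By (3.7), each principal minor stays within a factor $e^{b\tau}$ of its initial value. The principal minors of $H(t_0)$ and $G(t_0)$ are thus positive, and $K(t_0)$ is sqd. As quasidefiniteness is an open condition, $K(t)$ is sqd on all of $[0,1]$, and (i) and (ii) follow.

For (iii), it suffices to treat the block $W_+=H+A^TG^{-1}A$, since the other block is obtained by negating $K$. Fix $x\ne0$, and let all matrices be evaluated at $t$. With $y=G^{-1}Ax$ and $z=(x,y)$,

$$g(t)\equiv x^TW_+x=z^TKz=x^THx+y^TGy.$$

The second block of $Kz$ vanishes, so $g'=\sum_{i,j}\theta_{ij}K_{ij}z_iz_j$.

Put $a_i=W_{ii}$ if $s_i=1$, and $a_i=|K_{ii}|$ if $s_i=-1$. Then $K_{ij}^2\le a_ia_j$ for all $i,j$. For equal signs this follows from definiteness. For $s_i=1=-s_j$ it follows from $W_{ii}\ge\pi_i(\{j\})\ge K_{ij}^2/|K_{jj}|$.

By the Cauchy–Schwarz inequality,

$$a_iz_i^2\le W_{ii}(W^{-1})_{ii}\,g\quad(s_i=1),\qquad a_iz_i^2\le T_{ii}(T^{-1})_{ii}\,g\quad(s_i=-1).$$

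The first coefficient is $\pi_i(O_i)/\pi_i(Q)$, where $Q$ contains all indices except $i$. The second is $\pi_i(\emptyset)/\pi_i(Q)$, where $Q$ contains all negative indices except $i$. Both are at most $\beta(t)\le b$. Therefore $|K_{ij}z_iz_j|\le bg$ and $|g'|\le b\tau g$, which proves (iii). ∎

## 4. When the computed factors are reliable.

The key observation is that a step of (2.2) is an exact elimination step preceded and followed by a relative perturbation. Stepwise arguments based on the perturbation of minors have been used for diagonally dominant matrices by Dopico and Koev [DK11].

**4.1. The unmodified factorization.** We give a sufficient condition and then its converse.

THEOREM 4.1. *Let $K$ be sqd, in any ordering, and suppose that*

$$p\mathbf u\le0.01\quad\text{and}\quad50\,\nu\,\mathbf u\,\beta(K)\le1.\tag{4.1}$$

*Then* (2.2) *runs to completion, each $\hat D_k$ has the sign of the exact pivot $D_k$, and*

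$$|\log(\hat D_k/D_k)|\le21\nu\mathbf u\beta(K),\qquad f_{ik}^2\le1.3\,w_i^2,\qquad\|f_k\|^2\le1.3\,\|W\|.$$

*Proof.* An entry updated at step $k$ becomes

$$\Big(S_{ij}-\frac{S_{ik}S_{jk}}{S_{kk}}\zeta\Big)(1+\xi_3)=\Big(\frac{S_{ij}}\zeta-\frac{S_{ik}S_{jk}}{S_{kk}}\Big)\zeta(1+\xi_3),\qquad\zeta=(1+\xi_1)(1+\xi_2).$$

Counting both triangles, $q_k^2$ entries are updated, and none lies in the pivot row or column. Also $|\log(1+\xi)|\le1.02\mathbf u$. Step $k$ therefore consists of a relative perturbation of size $2.04q_k^2\mathbf u$, an exact elimination, and a relative perturbation of size $3.06q_k^2\mathbf u$.

The sizes of all these perturbations sum to $\tau=5.1\nu\mathbf u$, and (4.1) gives $4\tau\le1/(2\beta(K))$. By (3.4), an exact elimination does not decrease $1/\beta$. By induction and Lemma 3.2(i), Lemma 3.2 applies to every perturbation with $b=2\beta(K)$. All computed reduced matrices are therefore sqd with the inherited signs.

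Put $\mu=b\tau=10.2\nu\mathbf u\beta(K)\le0.204$. At any stage before step $k$, the $k$th pivot that exact elimination would produce is a ratio of two principal minors of the current matrix, and it is unchanged by an exact step. Lemma 3.2(ii) gives $|\log(\hat D_k/D_k)|\le2\mu$.

Let $S$ be the computed reduced matrix at the start of step $k$. By (3.1) and Lemma 3.2(iii), $W(S)\preceq e^\mu W_{\{k,\dots,N\}}$. The nonzero part of $|f_k|$ is at most $(1+\mathbf u)|c|$, where $c$ is the vector (3.2) for $S$. The remaining bounds follow from $(1+\mathbf u)^2e^\mu\le1.3$. ∎

THEOREM 4.2. *Let $K$ be sqd with $\mathbf u(\beta(K)-1)\ge1$. Then there are an ordering and admissible rounding errors for which* (2.2) *produces a zero pivot.*

*Proof.* Let $i$, $R$, and $Q$ attain the maximum $\beta$ in (3.3). Eliminate $R$, then $Q\setminus R$, and then $i$. The products subtracted from $S_{ii}$ during the elimination of $Q\setminus R$ have exact sum

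$$s_i\big(\pi_i(R)-\pi_i(Q)\big)=s_i(\beta-1)\pi_i(Q).$$

Give each of these products the relative error $\xi=1/(\beta-1)$, and let all other operations be exact. Only $S_{ii}$ is affected, and its final value is $s_i\pi_i(Q)(1-\xi(\beta-1))=0$. ∎

RESULT 4.1. *For every sqd matrix in the standard model, no ordering can break down if $100N^3\mathbf u\beta(K)\le1$, and some ordering can break down if $\mathbf u\beta(K)\ge2$.*

By (3.6), the matrix-dependent quantity in (4.1) never exceeds that in Theorem 2.2, and (1.3) shows that it can be arbitrarily smaller. The dimensional factor $\nu$, however, is larger than $N^{3/2}$ for large dense matrices. We make no claim that it is optimal.

**4.2. A compensated factorization.** By Theorem 4.2, the condition on $\beta(K)$ can be removed only by changing the algorithm. A small change suffices. Let $t_k$ be the floating-point sum of $|K_{kk}|$ and the moduli of the rounded products that have been subtracted from the $k$th diagonal. Replace the first assignment in (2.2) by

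$$\hat D_k=\mathrm{fl}\big(S_{kk}+s_k\,\mathrm{fl}(\eta t_k)\big),\qquad\eta=3p^2\mathbf u.\tag{4.2}$$

We call this the *compensated* factorization. It needs one extra vector and about one extra addition per nonzero of $L$. The ordering and pattern are unchanged, and no norm or condition number has to be estimated.

Adding to the diagonal in order to dominate an error matrix is an old device for positive-definite matrices [AJ84], [Rum06]. Barrier codes also routinely regularize pivots in the direction of their expected signs [AG99], [GC24], [ZG25]. The difficulty for sqd matrices is that the amount added depends on the growth of the factors, which in turn depends on the amounts added earlier. We control this feedback with the convexity of $W$, a property studied in [Mat92].

LEMMA 4.3. *Let $K$ be sqd, $\Sigma$ positive diagonal, and $E$ symmetric with $\|\Sigma^{-1/2}E\Sigma^{-1/2}\|<1$. Then $K+J\Sigma+E$ is sqd with signs $J$, and $W(K+J\Sigma+E)\preceq W(K)+2\Sigma$.*

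*Proof.* Let $Z=J\Sigma+E$ and $Y=\Sigma^{-1/2}Z\Sigma^{-1/2}$. From $(Y-J)^2\prec I$ we obtain $Y^2\prec JY+YJ=2T(Y)$. Hence $Y$ is sqd and $\|YT(Y)^{-1/2}\|^2\le2$, that is, $W(Y)\preceq2I$. It follows that $Z$ is sqd with $W(Z)\preceq2\Sigma$.

Since $T$ is linear for fixed $J$, the sum $K+Z$ is sqd. The formula

$$x^TW(K)x=\max_z\big(2z^TKx-z^TT(K)z\big)$$

expresses $x^TW(K)x$ as a maximum of linear functions of $K$. Therefore $W(K+Z)\preceq W(K)+W(Z)$. ∎

THEOREM 4.4. *Let $K$ be any sqd matrix, in any ordering with $p^3\mathbf u\le0.01$. The compensated factorization runs to completion, its pivots have the correct signs, and*

$$\hat L\hat D\hat L^T=K+J\Sigma+E,\qquad|E|\le\epsilon_pM,\tag{4.3}$$

*where $\Sigma=\operatorname{diag}(\sigma_i)$, $0<\sigma_i\le7.3p^3\mathbf u\,w_i^2$, and $\lambda_i\le1.15p\,w_i^2$.*

*Proof.* The computation for a leading principal submatrix is part of the computation for $K$, with the same $\eta$ and the same bound $p$. By induction on the order, we may assume that the first $N-1$ pivots are nonzero.

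In (2.4) with $i=j$, we now have $S_{jj}=\hat D_j\langle1\rangle-s_j\mathrm{fl}(\eta t_j)$. The off-diagonal relations are unchanged. This gives (4.3), with $E$ symmetric and

$$\sigma_j=\mathrm{fl}(\eta t_j)\langle p-1\rangle.$$

Put $a_j=|K_{jj}|+\sum_{k<j}f_{jk}^2>0$. Each term of $a_j$ appears in $t_j$ multiplied by $\langle p+1\rangle$, so

$$|\sigma_j-\eta a_j|\le\epsilon_{2p+1}\eta a_j\le0.031\,\eta a_j.$$

As $K_{jj}$ and $s_j\sigma_j$ have the same sign, the diagonal of (4.3) gives

$$|K_{jj}|\le(1+\epsilon_p)\lambda_j,\qquad|\hat D_j|\le a_j+\sigma_j+\epsilon_p\lambda_j.$$

We also have $a_j\le|K_{jj}|+\lambda_j$ and $\lambda_j\le a_j+|\hat D_j|$. With $\epsilon_p\le0.0102$ and $\eta\le0.03$, these inequalities yield $0.487\lambda_j\le a_j\le2.011\lambda_j$. Hence

$$1.4p^2\mathbf u\,\lambda_j\le\sigma_j\le6.3p^2\mathbf u\,\lambda_j.\tag{4.4}$$

By (2.3) and (4.4),

$$\|\Sigma^{-1/2}E\Sigma^{-1/2}\|\le\epsilon_p\|\Sigma^{-1/2}M\Sigma^{-1/2}\|\le\frac{p\,\epsilon_p}{1.4p^2\mathbf u}<1.$$

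Lemma 4.3 shows that $\hat K=\hat L\hat D\hat L^T$ is sqd with signs $J$, and that $W(\hat K)\preceq W+2\Sigma$. In particular, $\hat D_N\ne0$ and all pivots have the correct signs.

The computed factors are the exact factors of $\hat K$, so (3.1) and (3.2) give $f_{ik}^2\le w_i^2+2\sigma_i$. Summing over row $i$ and using (4.4),

$$\lambda_i\le pw_i^2+12.6p^3\mathbf u\,\lambda_i\le pw_i^2+0.126\lambda_i.$$

Thus $\lambda_i\le1.15pw_i^2$, and (4.4) gives the bound on $\sigma_i$. ∎

## 5. The optimal effective condition number.

The bounds of §4 measure row $i$ of the factors against $w_i$. This suggests the definitions

$$\psi(K)=\|VK^{-1}V\|,\qquad\psi_2(K)=\|K^{-1}V\|\,\|V\|.$$

The first is invariant under symmetric diagonal scaling of $K$. Since $\|V\|^2\le\|W\|\le(1+\omega(K))\|K\|$,

$$\psi(K)\le\psi_2(K)\le\phi(K).\tag{5.1}$$

We can now state the main theorem. It makes no assumption about computed quantities and neglects no higher-order terms.

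THEOREM 5.1. *Let $K$ be sqd and $r\ne0$. Suppose that $Kd=r$ is solved, in any ordering, by either*

(a) *the factorization* (2.2), *where $p\mathbf u\le0.01$ and $50\nu\mathbf u\beta(K)\le1$; or*

(b) *the compensated factorization, where $p^3\mathbf u\le0.01$.*

*Let $c=5$ in case* (a) *and $c=11$ in case* (b). *Then the computation succeeds, $(K+\Delta K)\hat d=r$ with $\|V^{-1}\Delta K\,V^{-1}\|\le cp^3\mathbf u$, and*

$$\frac{\|V(d-\hat d)\|}{\|V\hat d\|}\le cp^3\mathbf u\,\psi(K),\qquad\frac{\|d-\hat d\|}{\|\hat d\|}\le cp^3\mathbf u\,\psi_2(K).\tag{5.2}$$

*In case* (a), *we also have*

$$\frac{\|d-\hat d\|}{\|\hat d\|}\le5p^2\mathbf u\,\phi(K).\tag{5.3}$$

*Proof.* Success follows from Theorems 4.1 and 4.4. The analysis of the solve in Lemma 2.3 applies to both factorizations. Thus $\Delta K=E+E'$ in case (a), and $\Delta K=J\Sigma+E+E'$ in case (b). By (2.3),

$$\|V^{-1}(E+E')V^{-1}\|\le3.1p\mathbf u\,\|V^{-1}MV^{-1}\|\le3.1p^2\mathbf u\max_i\lambda_i/w_i^2.$$

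In case (a), $\lambda_i\le1.3pw_i^2$, and $3.1\times1.3<5$. In case (b), Theorem 4.4 gives the constant $7.3+3.1\times1.15<11$. Both inequalities in (5.2) now follow from

$$d-\hat d=(K^{-1}V)(V^{-1}\Delta K\,V^{-1})(V\hat d).$$

In case (a), the second part of (2.3) and Theorem 4.1 give $\|\Delta K\|\le5p^2\mathbf u\|W\|$, which implies (5.3). ∎

A bound $\alpha<1$ on the error relative to $\hat d$ gives the bound $\alpha/(1-\alpha)$ relative to $d$. Hence (5.3) recovers Theorem 2.1 with $p^2$ in place of $\gamma N^2$. The bounds (5.2) carry one more factor $p$, but §6.2 shows that both ratios $\psi_2/\phi$ and $\psi/\phi$ can be arbitrarily small.

It is known that rescaling a system before applying Theorem 2.1 can improve the bound; see [Sau96]. The next theorem shows that no choice of weights can improve on $V$ by more than a dimensional factor. Recall that a norm is *absolute* if it depends only on the moduli of the components.

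THEOREM 5.2. *For every sqd matrix $K$ and every absolute norm $\|\cdot\|_*$, there are an ordering, a right-hand side, and admissible rounding errors for which* (2.2) *and the subsequent solve succeed and*

$$\frac{\|d-\hat d\|_*}{\|\hat d\|_*}\ge\frac{\mathbf u\,\psi(K)}N.$$

*Proof.* Fix $i$. Eliminate $O_i$ first and $i$ next, so that the pivot for $i$ is $s_iw_i^2$. Give every division by this pivot, in both the factorization and the solve, the relative error $-\mathbf u/(1+\mathbf u)$. Let all other operations be exact.

The result is that of exact arithmetic on the sqd matrix $K'=K+\mathbf us_iw_i^2e_ie_i^T$. For $r=K'e_i$, we obtain $\hat d=e_i$ and $d-\hat d=\mathbf us_iw_i^2K^{-1}e_i$. Absolute norms are monotone, so for every $j$ the relative error $\alpha_i$ of this computation satisfies

$$\alpha_i\ge\mathbf u\,w_i^2\,|(K^{-1})_{ji}|\,\|e_j\|_*/\|e_i\|_*.$$

Exchanging $i$ and $j$ and multiplying gives $\max\{\alpha_i,\alpha_j\}\ge\mathbf u\,w_iw_j|(K^{-1})_{ij}|$. Finally, some entry of $VK^{-1}V$ has modulus at least $\psi(K)/N$. ∎

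## 6. An application to barrier methods.

In barrier methods for regularized linear programs, $H$ and $G$ are diagonal. We assume this throughout the section. The weights $w_i$ are then available from one pass through $A$, and so is an estimate of $\beta(K)$.

**6.1. Estimating the cancellation ratio.** Let $B=G^{-1/2}AH^{-1/2}$, and let $z\ge1$ bound the number of nonzeros in each of its rows and columns. In every row and column of $B$, take the *second* largest modulus (zero if there is none). Let $b$ be the greatest of these numbers.

By scale invariance we may take $H=I$, $G=I$, and $A=B$. For a set $R$ of rows $B_j$ of $B$, put $H_R=I+\sum_{j\in R}B_j^TB_j$. For a positive index $i$, (3.5) shows that the ratio (3.3) is largest when $R$ contains only negative indices and $Q\setminus R$ consists of all positive indices other than $i$. It then equals $(H_R)_{ii}(H_R^{-1})_{ii}$.

This ratio is 1 if $R$ is empty. If $R=\{j\}$, put $x=B_{ji}^2$ and $y=\|B_j\|^2-x$. The Sherman–Morrison formula gives the value

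$$h(x,y)=\frac{(1+x)(1+y)}{1+x+y},\qquad\tfrac12\big(1+\min\{x,y\}\big)\le h(x,y)\le1+\min\{x,y\}.$$

For general $R$, choose $j\in R$ to maximize $|B_{ji}|$. Then $(H_R)_{ii}\le z(1+x)$ and $H_R\succeq H_{\{j\}}$, so the ratio is at most $z\,h(x,y)$. If $|B_{ji}|$ is largest in its row, then $y\le zb^2$, and otherwise $x\le b^2$. In both cases $\min\{x,y\}\le zb^2$.

Conversely, if $b$ is attained in row $j$, choosing $i$ at the largest entry of that row gives $\min\{x,y\}\ge b^2$. The same arguments apply to negative indices, with $B^T$ in place of $B$. We have proved the following.

RESULT 6.1. *If $H$ and $G$ are diagonal, then $\frac12(1+b^2)\le\beta(K)\le z(1+zb^2)$.*

A large entry of $B$ therefore cannot by itself cause breakdown. The danger comes from two large entries in the same row or column.

**6.2. Regularized systems.** Suppose that $\|A\|\le1$, $H\succeq\rho^2I$, and $G=\delta^2I$, with $0<\rho,\delta\le1$. Then

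$$\|T^{-1/2}V\|^2=\max_iW_{ii}/T_{ii}\le2/(\rho\delta)^2,$$

which bounds $\beta(K)$ by (3.6). It also bounds $\psi(K)$, because the square of $T^{1/2}K^{-1}T^{1/2}$ is $T^{1/2}W^{-1}T^{1/2}\preceq I$.

Put $\theta=\max\{\rho^{-2},\delta^{-2}\}$. The same facts give $\|K^{-1}V\|\le\|T^{-1/2}\|\,\|T^{-1/2}V\|\le\sqrt{2\theta}/(\rho\delta)$. If large diagonals have been scaled so that $H\preceq I$, as in [GSS96, §6.1], then $\|V\|^2\le2\theta$.

RESULT 6.2. *For these regularized systems, $\beta(K)$ and $\psi(K)$ are at most $2/(\rho\delta)^2$. If also $H\preceq I$, then*

$$\psi_2(K)\le2\max\{\rho^{-2},\delta^{-2}\}\,\min\big\{\|K^{-1}\|,\,1/(\rho\delta)\big\}.$$

The corresponding quantity in [GSS96, Result 6.1] is $\max\{\rho^{-2},\delta^{-2}\}\kappa_2(K)$. To compare them, let $H=I$ and $\rho=1$, and let $A$ have norm 1 and dependent rows. Then $\|K^{-1}\|\ge\delta^{-2}$, and

$$\phi(K),\ \chi(K)\ge\delta^{-4},\qquad\psi_2(K)\le2\delta^{-3},\qquad\psi(K),\ \beta(K)\le2\delta^{-2}.$$

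For least-squares systems of this kind, Saunders [Sau96] obtained an effective condition number of order $\delta^{-2}$ by applying Theorem 2.1 to a specially scaled matrix. The weights $V$ achieve the same order automatically, and Theorem 5.1 does not require (2.1).

## 7. Conclusions.

The analysis in [GSS96] rests on an assumption about the computed factors, and that assumption can fail where the error bound predicts about half of working accuracy. For the outer-product factorization, we have replaced it by a condition on the cancellation ratio $\beta(K)$, and replaced $\phi(K)$ by $\psi(K)$ in a weighted norm and by $\psi_2(K)$ in the 2-norm. With the compensated pivots (4.2), these error bounds hold for all sqd matrices whenever $p^3\mathbf u\le0.01$.

The optimality of $\beta$ and $\psi$ holds matrix by matrix, but it refers to the worst ordering and the worst admissible rounding errors, and it ignores polynomial factors in $N$. A particular ordering may do much better. We have not shown that $\psi_2$ is optimal for the unweighted 2-norm. It also remains to find an inexpensive two-sided estimate of $\beta(K)$ when $H$ and $G$ are not diagonal.
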